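# On the accuracy and the limit of the exponential smoothing path for generalized linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng and Lin approximated the generalized linear complementarity problem by equations built from the exponential penalty function. Their analysis places the solution of these equations within $O(\tau t)$ of the solution set, where $t$ is the smoothing parameter and $\tau$ is the error bound constant. We ask how the true error depends on $\tau$ when the matrix is fixed and the constant vector varies. For a vertical block $P_0$-matrix of type $R_0$ there are exactly three possibilities. The worst ratio of the error to $t$ is bounded for $P$-matrices, of order $\ln\tau$ for the other row sufficient matrices, and of order $\tau$ for all remaining ones. Sufficiency is meant in a block sense that reduces to the usual one for square matrices. For sufficient matrices of type $R_0$, the logarithmic law holds for each individual constant vector. For strictly feasible problems with a sufficient matrix, the path ends at the nucleolus of the solution set. For any vertical block $P_0$-matrix, a path that exists for arbitrarily small $t$ converges and is straight up to an exponentially small term.

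**Key words.** generalized linear complementarity problem – smoothing path – error bound – sufficient matrix – nucleolus

*Mathematics Subject Classification:* 90C33

## 1. Introduction

Let $N$ be a vertical block matrix of type $(m_1,\dots,m_n)$, with blocks $N^i\in\Re^{m_i\times n}$, $m_i\ge1$. Put $a_{i0}=e_i^T$, and let $a_{ij}$ be the $j$th row of $N^i$. These rows form a matrix $A\in\Re^{m\times n}$ with blocks $A^1,\dots,A^n$, where $m=\sum_i(m_i+1)$. The generalized linear complementarity problem (GLCP) of Cottle and Dantzig [3] asks for $x\in\Re^n$ with

$$W(x):=Ax+q\ge0,\qquad \prod_{j=0}^{m_i}W_{ij}(x)=0,\quad i=1,\dots,n. \tag{1}$$

Usually $q_{i0}=0$. A translation of $x$ restores this normalization, so we allow any $q\in\Re^m$. The solution set $T$ is the zero set of the mapping $H$ with components $H_i(x)=\min_jW_{ij}(x)$.

Peng and Lin [15] replaced $H_i$ by $H_i(x,t)=-t\ln\sum_j\exp(-W_{ij}(x)/t)$, which extends the neural network smoothing of Chen and Mangasarian [1]. Their continuation method follows the *smoothing path* $x(t)$, $t>0$, defined by $H(x,t)=0$, that is, by

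$$\sum_{j=0}^{m_i}\exp\bigl(-W_{ij}(x)/t\bigr)=1,\quad i=1,\dots,n. \tag{2}$$

Suppose that $N$ is a vertical block $P_0$-matrix of type $R_0$, as in [15, Theorem 5], and define

$$\tau(q)=\sup_{x\notin T}\frac{\operatorname{dist}(x,T)}{\|H(x)\|_\infty},\qquad \theta(q)=\sup_{t>0}\frac{\operatorname{dist}(x(t),T)}{t}.$$

Up to the choice of norms, Theorems 1 and 2 of [15] say that $\tau(q)$ is finite and that

$$\theta(q)\le\tau(q)\ln\bar m,\qquad \bar m=1+\max_im_i. \tag{3}$$

Unless $N$ is a vertical block $P$-matrix, $\tau(q)$ can be arbitrarily large. Does the path really suffer from this ill-conditioning?

Later work on (2) has mainly concerned algorithms, such as the Newton method of Qi and Liao [16] and the finitely terminating method of Fang, Han, Huang and Birbil [7]. Gowda and Tawhid [9] studied the existence and limiting behavior of related trajectories. Error bounds independent of $q$ are known under the row $\mathcal W$-property [22], which corresponds to the $P$-case. For square sufficient matrices, interior point paths were analyzed by Stoer and Wechs [19].

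More is known when an exponential path minimizes a convex function. Cominetti and San Martín [2] proved that the exponential penalty trajectory of a linear program is asymptotically straight and tends to a lexicographic center of the optimal face. A recent application to the nucleolus of a game is given in [10]. Weed [21] obtained explicit rates for the entropic penalty, which take effect once the parameter is below a multiple of the suboptimality gap. These are different trajectories from (2), which is not defined by a minimization.

We determine the true form of (3) for every vertical block $P_0$-matrix of type $R_0$. As $s\to\infty$,

$$\Theta(s):=\sup\{\theta(q):\tau(q)\le s\}\ \asymp\ \begin{cases}1&\text{if $N$ is a vertical block $P$-matrix,}\\ \ln s&\text{if $N$ is row sufficient but not such a matrix,}\\ s&\text{if $N$ is not row sufficient.}\end{cases} \tag{4}$$

Thus (3) can be improved exponentially for row sufficient matrices, and only by a constant factor for the others. Our notion of sufficiency extends that of Cottle, Pang and Venkateswaran [4] to block matrices. We also identify the limit of the path in the row sufficient case.

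Several tools are borrowed. The description of sufficiency by sign patterns follows Fukuda and Terlaky [8]. We use Rockafellar's conformal decomposition [17] and the circuit imbalance measure of [5]. E.-Nagy and Végh [6] used related decomposition and perturbation arguments to bound the handicap of a sufficient matrix. The substitution $u=e^{-1/t}$ is familiar from entropic linear programming [20].

Section 2 contains the matrix theory, and Sect. 3 treats existence and convergence of the path. In Sect. 4 we describe the limit and bound the distance to it. Relation (4) is proved in Sect. 5. Examples and remarks follow in Sects. 6 and 7.

Rows of $A$ are indexed by $r=(i,j)$, and $y^i$ is the $i$th block of $y\in\Re^m$. Distances in $\Re^n$ are measured in the norm $\|v\|_A=\|Av\|_\infty$, so that $\tau(q)\ge1$. The symbol $\asymp$ means equality up to positive factors depending only on $N$. We write

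$$V_{ij}(x)=\min_{l\ne j}W_{il}(x).$$

At a solution of (1), $W_rV_r=0$ for every $r$.

## 2. Preliminaries

A *selection* $E=(E_1,\dots,E_n)$ consists of a nonempty set of rows from each block of $A$. If $|E_i|=1$, the row in $E_i$ is called *isolated*. The letter $\sigma$ denotes a selection of one row $(i,\sigma_i)$ per block, and $A_\sigma$ is the corresponding square matrix. The numbers $\det A_\sigma$ are the principal minors of the representative submatrices of $N$. Hence the classes used in [13,15] can be described as follows.

**Definition 1.** *$N$ is a vertical block $P_0$-matrix ($P$-matrix) if all $\det A_\sigma$ are nonnegative (positive). It is of type $R_0$ if $\min_ja_{ij}v=0$ for all $i$ implies $v=0$.*

A vector $y$ with $y^TA=0$ is a *dependence*. It satisfies $y^TW(x)=y^Tq$ for all $x$. A vector in $\Re^m$ is *unisigned* if no block contains two entries of opposite signs, and *transversal* if no block contains two nonzero entries. A vector $v\in\Re^n$ is *neutral* if $\min_ja_{ij}v\le0\le\max_ja_{ij}v$ for all $i$.

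**Definition 2.** *$N$ is row sufficient if every unisigned dependence is transversal. It is column sufficient if $Av$ is unisigned for every neutral $v$. It is sufficient if it has both properties.*

When all $m_i=1$ these are the definitions of [4]. In particular, square positive semidefinite matrices are sufficient. For larger blocks, the definition asks for more than sufficiency of the representative submatrices (see Example 2).

A *circuit* is a nonzero dependence of minimal support, normalized by $\|y\|_1=1$. There are finitely many circuits. A vector $g\ne0$ is *elementary* if $Ag$ has minimal support among the nonzero vectors in the range of $A$. Let $\chi\ge1$ be the largest absolute ratio of two nonzero entries of a circuit, or of $Ag$ with $g$ elementary.

We say that $z$ *conforms* to $z'$ if $z_r\ne0$ implies $z_rz'_r>0$. By [17], every vector in a subspace of dimension $k$ is a sum of at most $k$ support-minimal vectors of that subspace which conform to it. In particular, every $v\in\Re^n$ has a *conformal decomposition* into at most $n$ elementary vectors $g$, with each $Ag$ conforming to $Av$.

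The nonzero entries of a transversal circuit have modulus at least $1/(n\chi)$. Moreover, if $B$ is a set of $n$ linearly independent rows, then expanding the other rows in $B$ gives

$$\|v\|_A\le n\chi\max_{r\in B}|a_rv|. \tag{5}$$

For $\lambda\in\Re^m_+$ with no zero block, let $J(\lambda)$ be the matrix with rows $\sum_j\lambda_{ij}a_{ij}$. Every neutral vector lies in the kernel of some $J(\lambda)$. For a nonzero unisigned dependence $y$, define $\lambda(y)$ by $\lambda_{ij}=|y_{ij}|$ if $y^i\ne0$, and $\lambda_{ij}=1$ otherwise. Then $J(\lambda(y))$ is singular.

**Lemma 1.** *(i) Let $N$ be a vertical block $P_0$-matrix. Then $J(\lambda)$ is singular if and only if $A_\sigma$ is singular for all $\sigma$ contained in the support of $\lambda$. In particular, $J(\lambda)$ is nonsingular for $\lambda>0$ (cf. [15, Lemma 1]).*

*(ii) A vertical block $P$-matrix is sufficient and has no transversal circuit. A row sufficient matrix is a vertical block $P_0$-matrix.*

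*Proof.* We have $\det J(\lambda)=\sum_\sigma\det A_\sigma\prod_i\lambda_{i\sigma_i}$, and one $A_\sigma$ is the identity. This gives (i). In the $P$-case every $J(\lambda)$ is nonsingular, so all neutral vectors and unisigned dependences vanish.

Let $N$ be row sufficient and $\lambda>0$. If $\ell^TJ(\lambda)=0$, then $(\ell_i\lambda_{ij})$ is a unisigned dependence, so $\ell=0$. Hence $\det J$ has constant sign on the positive orthant. Each $A_\sigma$, including the identity, is a limit of such matrices $J(\lambda)$. □

The next lemma is the basis of our estimates.

**Lemma 2.** *Let $N$ be row sufficient and let $v\ne0$ be neutral. Then there is a transversal circuit $y$ such that*

$$y_{ij}\ne0\quad\Longrightarrow\quad a_{ij}v=0\ \text{ and }\ y_{ij}\,a_{il}v>0\ \text{ for all }l\ne j. \tag{6}$$

*Proof.* Let $I$ be the set of $i$ for which $A^iv$ is nonzero and has no two entries of opposite signs, and let $s_i=\pm1$ be its sign. For $i\in I$, the vector $A^iv$ has a zero entry because $v$ is neutral. Let $\lambda^i$ be the indicator vector of its zero entries. For $i\notin I$, choose $\lambda^i>0$ orthogonal to $A^iv$.

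Suppose that $z$ solves

$$s_i(J(\lambda)z)_i<0\quad(i\in I),\qquad (J(\lambda)z)_i=0\quad(i\notin I).$$

Put $v'=v+\varepsilon z\ne0$ with $\varepsilon>0$ small. For $i\in I$, the vector $A^iv'$ has entries of both signs. For $i\notin I$, it is orthogonal to $\lambda^i>0$. Hence $J(\lambda')v'=0$ for some $\lambda'>0$, contrary to Lemma 1.

So the system has no solution, and in particular $I\ne\emptyset$. Motzkin's theorem of the alternative gives $\ell\ne0$ with $\ell^TJ(\lambda)=0$ and $s_i\ell_i\ge0$ for $i\in I$. The dependence $(\ell_i\lambda_{ij})$ is unisigned, hence transversal. Thus $\ell_i\ne0$ only if $i\in I$ and $A^iv$ has exactly one zero entry. This dependence satisfies (6), and so does any circuit conforming to it. □

A transversal circuit $y$ and a vector $v$ are *paired* if (6) holds and $A^iv=0$ whenever $y^i=0$.

**Lemma 3.** *Let $N$ be sufficient.*

*(i) $T$ is convex.*

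*(ii) Every transversal circuit is paired with some vector. Every neutral elementary vector is paired with some transversal circuit.*

*(iii) Let $y$ and $g$ be paired, let $y^Tq=0$, and let $x\in T$ satisfy $V_r(x)>0$ whenever $y_r<0$. Then $x+\varepsilon g\in T$ for all small $\varepsilon>0$.*

*Proof.* (i) Let $x,x'\in T$ and $v=x'-x$. In each block take rows $r,r'$ with $W_r(x)=W_{r'}(x')=0$. Then $a_rv\ge0\ge a_{r'}v$, so $v$ is neutral. By column sufficiency one of these two numbers is zero, and the corresponding slack vanishes on the segment $[x,x']$.

(ii) Given $y$, take $g\ne0$ with $J(\lambda(y))g=0$. Then $g$ is neutral, and $a_rg=0$ on the support of $y$. Since $Ag$ is unisigned, $A^ig=0$ whenever $y^i=0$. Let $y'$ be the circuit that Lemma 2 assigns to $g$. If $y'_{ij}\ne0$, then $(i,j)$ is the only zero of $A^ig$, and therefore $y_{ij}\ne0$. Hence $y'=\pm y$, and $y$ is paired with $\pm g$.

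Now let $g$ be neutral and elementary. Take $y$ from Lemma 2 and a vector $g'$ paired with $y$. Then $Ag'$ conforms to $Ag$, so $g'$ is a positive multiple of $g$.

(iii) We have $W_r(x)=0$ for $y_r<0$. Since $y^TW(x)=0$, the same holds for $y_r>0$. These slacks stay zero along $g$, and blocks with $y^i=0$ do not change. The only slacks that decrease are positive at $x$. □

A feasible linear complementarity problem with a row sufficient matrix is solvable [4]. We need a local version of this fact.

**Lemma 4.** *Let $N$ be row sufficient, let $E$ be a selection, and put $D=\{i:|E_i|\ge2\}$. Let $L>0$, and let numbers $w_r\in(0,L)$ be given for $r\in E_i$, $i\in D$. Then there is $z$ with $\|z\|_A\le n\chi L$ such that $a_rz=0$ for all isolated rows and*

$$\min_{r\in E_i}(w_r+a_rz)=0,\quad i\in D.$$

*Proof.* Let $U$ be the common kernel of the isolated rows. Let $P\ni0$ be the polyhedron in $U$ defined by the inequalities $w_r+a_rz\ge0$. We may assume that, at each point of $P$, the active inequalities are linearly independent on $U$. Indeed, this excludes only finitely many hyperplanes of vectors $w$, and the conclusion is preserved under limits.

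For $Z\subseteq D$, let $P_Z$ consist of the points of $P$ at which every block in $Z$ has an active inequality. It is a union of faces of $P$. Choose a maximal $Z$ with $P_Z\ne\emptyset$, and suppose that $k\in D\setminus Z$. The functional $c=\sum_{r\in E_k}a_r$ is bounded below on $P$, so it attains its minimum over $P_Z$ at some $\bar z$. By maximality, all inequalities active at $\bar z$ belong to blocks in $Z$.

Small moves in $U$ that keep these inequalities active stay in $P_Z$. Hence $c=\sum\mu_ra_r$ on $U$, where the sum runs over the active inequalities. If a block has at least two active inequalities, any one of them can be relaxed alone without leaving $P_Z$. So $\mu_r\ge0$ in such a block. Now $c-\sum\mu_ra_r$ is a combination of isolated rows. This yields a unisigned dependence with at least two nonzero entries in block $k$, a contradiction.

Therefore $Z=D$. The set $P_D$ contains a minimal face of $P$, which is an affine set defined by independent equations of the forms $a_rz=0$ and $a_rz=-w_r$. Add equations $a_rz=0$ until there are $n$ independent ones, and apply (5). □

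**Lemma 5.** *Let $N$ be a vertical block $P_0$-matrix that is not row sufficient. Then there is a selection $E$ such that*

*(a) its isolated rows are linearly independent;*

*(b) $A_\sigma$ is singular for all $\sigma\subseteq E$;*

*(c) some $|E_i|\ge2$, and every row of $E$ lies in the span of the isolated rows.*

*Proof.* Among the unisigned dependences that are not transversal, let $y$ have the smallest support. The support of $\lambda(y)$ satisfies (b) by Lemma 1. It satisfies (a) because a dependence among its isolated rows could be used to reduce the support of $y$.

Now take $E$ minimal under inclusion subject to (a) and (b). These two properties force some $|E_i|\ge2$. If a row of such an $E_i$ were outside the span of the isolated rows, we could replace $E_i$ by that row alone. □

## 3. Existence and convergence of the smoothing path

From now on $N$ is a vertical block $P_0$-matrix. Dividing $x$, $q$ and $t$ by the same positive number preserves (1), (2), $\tau$ and $\theta$. We shall often use this to take $t=1$.

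**Lemma 6.** *System (2) has at most one solution $x=x(t)$, and $\nabla_xH(x,t)$ is nonsingular. At this solution $W>0$ and $H_i\le t\ln\bar m$ for all $i$. Moreover, for every $r$,*

$$W_r\ge t\,e^{-V_r/t},\qquad\text{and}\qquad W_r\le2\bar m\,t\,e^{-V_r/t}\ \text{ if }\ V_r\ge t\ln(2\bar m). \tag{7}$$

*Proof.* The Jacobian of $H(\cdot,t)$, and its average over any segment, have the form $J(\lambda)$ with $\lambda>0$. Lemma 1 gives nonsingularity and injectivity. Each term in (2) is less than $1$, and the largest is at least $1/\bar m$. Finally, $W_r=-t\ln(1-\rho)$, where $\rho$ is the sum of the other terms of the block. We have $e^{-V_r/t}\le\rho\le\bar me^{-V_r/t}$ and $\rho\le-\ln(1-\rho)$, while $-\ln(1-\rho)\le2\rho$ for $\rho\le1/2$. □

We use the following theorem of Miller [12]. In the real field expanded by all real power functions, every definable subset of $\Re$ is a finite union of points and intervals. Moreover, every definable function of $u>0$ either vanishes for all small $u$ or is asymptotic to some $cu^\alpha$, with $c\ne0$ and $\alpha\in\Re$, as $u\to0^+$.

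**Theorem 1.** *Let $N$ be a vertical block $P_0$-matrix, and suppose that (2) is solvable for arbitrarily small $t>0$. Then it is solvable for all small $t>0$, and there are $x^*\in T$, $d\in\Re^n$ and $\delta>0$ such that*

$$x(t)=x^*+td+O(e^{-\delta/t}),\qquad t\to0^+.$$

*Proof.* Put $u=e^{-1/t}$ and $p_k=e^{-x_k/t}$. Then (2) becomes

$$\sum_ju^{q_{ij}}\prod_kp_k^{(a_{ij})_k}=1,\quad i=1,\dots,n.$$

The solutions with $0<u<1$ and $p>0$ form a definable set, which by Lemma 6 is the graph of a function $p(u)$. Its domain accumulates at $0$, so it contains an interval $(0,u_0)$.

Miller's theorem gives $p_k(u)=c_ku^{\alpha_k}(1+\varepsilon_k(u))$ with $c_k>0$ and $\varepsilon_k(u)\to0$. Applying it to the definable functions $\varepsilon_k$ gives $\varepsilon_k(u)=O(u^\delta)$ for some $\delta>0$. Hence

$$x_k(t)=-t\ln p_k=\alpha_k-t\ln c_k+O(e^{-\delta/t}).$$

By Lemma 6, the limit $x^*=(\alpha_k)$ satisfies $H(x^*)=0$. □

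*Remark.* Boundedness of the path is a conclusion here, and $T$ may be unbounded. The corresponding statement for the central path is false (see Example 4). The theorem also shows that $2x(t)-x(2t)$ is exponentially close to a solution, without strict complementarity.

The remaining results use one of the following conditions.

**Assumptions.**

(A1) *$N$ is a vertical block $P_0$-matrix of type $R_0$.*

(A2) *$N$ is row sufficient, and (1) is strictly feasible: $W(x)>0$ for some $x$.*

**Lemma 7.** *Under (A1) or (A2), $x(t)$ exists for all $t>0$, and $T$ is nonempty and compact.*

*Proof.* Let $Q_+$ be $\Re^m$ under (A1), and the convex cone of strictly feasible $q$ under (A2). Let $Q\subseteq Q_+$ be the set of $q$ for which $x(1)$ exists. It contains the vector with entries $q_{ij}=\ln(m_i+1)$, and it is open by the implicit function theorem.

Let $q^k\to q\in Q_+$. For the vector $q^k$, let $x^k$ be either $x(1)$ or a solution of (1). We claim that $\{x^k\}$ is bounded. Otherwise a subsequence of $x^k/\|x^k\|_A$ tends to some $v\ne0$ with $\min_ja_{ij}v=0$ for all $i$. This contradicts (A1).

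Under (A2), Lemma 2 gives a circuit $y\ge0$ such that, along this subsequence, $V_r(x^k)\to\infty$ on the support of $y$. On that support $W_r(x^k)\to0$, by (7) or by complementarity. Thus $y^Tq=0$, contrary to strict feasibility.

The claim shows that $T$ is compact and that $Q$ is closed in $Q_+$. Hence $Q=Q_+$. Scaling gives $x(t)$ for all $t$, and Theorem 1 gives $T\ne\emptyset$. □

In particular, a row sufficient matrix of type $R_0$ satisfies (A2) for every $q$. We keep the notation $x^*$ for the limit of the path.

## 4. The limit point for row sufficient matrices

The following condition is modeled on Kohlberg's criterion for the nucleolus of a game [11].

**Definition 3.** *A solution $x$ of a strictly feasible problem is balanced if every transversal circuit $y$ with $y^Tq=0$ satisfies*

$$\min_{y_r>0}V_r(x)=\min_{y_r<0}V_r(x). \tag{8}$$

Both index sets in (8) are nonempty by strict feasibility.

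**Lemma 8.** *Under (A1) or (A2), $x^*$ is balanced.*

*Proof.* We have $-t\ln W_r(x(t))\to V_r(x^*)$ for every $r$. If $V_r(x^*)>0$, this follows from (7). If $V_r(x^*)=0$, it follows from the first inequality in (7) and the boundedness of $W_r(x(t))$ as $t\to0^+$. Now apply $-t\ln$ to both sides of

$$\sum_{y_r>0}y_rW_r(x(t))=\sum_{y_r<0}|y_r|W_r(x(t))$$

and let $t\to0^+$. □

Put $\omega=2n\chi\bar m$. We next show that the path can be far from a balanced solution only if some circuit has an exponentially small positive value.

**Lemma 9.** *Assume (A2). Let $x=x(1)$, let $\bar x$ be a balanced solution, and suppose that $\Lambda:=\|x-\bar x\|_A/(n\chi)>\ln\omega$. Then there is a transversal circuit $y$ with*

$$0<y^Tq\le2\bar me^{-\Lambda},\qquad V_r(x)\ge\Lambda\ \text{ whenever }y_r>0.$$

*Proof.* Let $g$ be a term of largest norm in a conformal decomposition of $x-\bar x$. Every nonzero entry of $Ag$ has modulus at least $\Lambda$. If $A^ig>0$, then $H_i(x)\ge\Lambda>\ln\bar m$. If $A^ig<0$, then $H_i(x)<0$. Both contradict Lemma 6, so $g$ is neutral.

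Let $y$ be the circuit that Lemma 2 assigns to $g$. By (6) and conformity,

$$V_r(x)\ge V_r(\bar x)+\Lambda\quad(y_r>0),\qquad V_r(x)\le V_r(\bar x)-\Lambda\quad(y_r<0). \tag{9}$$

For $y_r<0$ this gives $V_r(\bar x)>0$, and so $W_r(\bar x)=0$. Therefore $y^Tq=y^TW(\bar x)\ge0$. By (7) and (9), we also have $y^Tq=y^TW(x)\le2\bar me^{-\Lambda}$.

Suppose that $y^Tq=0$, and let $\mu$ be the common value in (8) at $\bar x$. Then (7) and (9) give

$$\frac{e^{-\mu+\Lambda}}{n\chi}\le\sum_{y_r<0}|y_r|W_r(x)=\sum_{y_r>0}y_rW_r(x)\le2\bar me^{-\mu-\Lambda}.$$

Thus $e^{2\Lambda}\le\omega$, a contradiction. □

Let $\gamma(q)$ be the least positive value of $y^Tq$ over the transversal circuits, with $\gamma(q)=\infty$ if there is none.

**Theorem 2.** *Under (A2), $x^*$ is the only balanced solution, and*

$$\|x(t)-x^*\|_A\le n\chi\,t\,\ln\max\Bigl\{\omega,\ \frac{2\bar m\,t}{\gamma(q)}\Bigr\}\qquad\text{for all }t>0. \tag{10}$$

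*Proof.* Lemma 9, applied to $q/t$, gives (10) with any balanced solution in place of $x^*$. Letting $t\to0^+$ shows that every balanced solution equals $x^*$. Lemma 8 completes the proof. □

*Remark.* If in addition $N$ is totally unimodular and $q$ is integral, then $\chi=1$ and $\gamma(q)\ge1/n$. In that case $\|x(t)-x^*\|_A\le nt\ln(2n\bar m)$ for $t\le1$, however large $q$ is.

Following Schmeidler [18], call $x\in T$ a *nucleolus* of $T$ if the vector $W(x)$, sorted in increasing order, is lexicographically maximal over $T$. A solution is *maximally complementary* if each slack that vanishes there vanishes on all of $T$.

**Theorem 3.** *(i) If $N$ is sufficient and (1) is strictly feasible, then $x^*$ is the unique nucleolus of $T$, and it is maximally complementary.*

*(ii) If (A1) holds and $x^*$ is maximally complementary for every $q$, then $N$ is sufficient.*

*Proof.* (i) A nucleolus $x$ exists because $T$ is compact. Suppose that it violates (8) for some $y$. Replacing $y$ by $-y$ if necessary, assume that the left side $\mu$ is the smaller one. By Lemma 3, $y$ is paired with some $g$, and $x+\varepsilon g\in T$ for small $\varepsilon>0$.

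This move does not change the slacks below $\mu$. Of the slacks equal to $\mu$, none decreases and at least one increases. The others remain above $\mu$. This contradicts lexicographic maximality. Hence $x$ is balanced, and $x=x^*$ by Theorem 2.

If $W_r(x')>0=W_r(x^*)$ for some $x'\in T$, then $(x^*+x')/2\in T$ has fewer zero slacks than $x^*$. This is impossible for a nucleolus.

(ii) Suppose that $v$ is neutral and $A^iv$ has entries of both signs. Put $q_r=\max\{0,-a_rv\}$, except that $q_r=1$ for the rows of block $i$ with $a_rv=0$. Both $0$ and $v$ solve (1), and no slack of block $i$ vanishes at both. So no solution is maximally complementary. Hence $N$ is column sufficient.

Suppose that $N$ is not row sufficient, and take $E$ from Lemma 5. Put $q_r=0$ on $E$ and $q_r=1$ elsewhere. Since $0\in T$, we have $W_r(x^*)>0$ outside $E$. By (7), $a_rx(t)=o(t)$ for the isolated rows, and hence for all rows of $E$. In a block with $|E_i|\ge2$, two terms of (2) then tend to $1$, which is impossible. □

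## 5. The smoothing path and the error bound

The number $\gamma(q)$ may be small even when $\tau(q)$ is moderate. We therefore need a further argument to replace it by $\tau(q)$.

**Theorem 4.** *Let $N$ be row sufficient and of type $R_0$. Then for all $q$ and all $t>0$,*

$$\|x(t)-x^*\|_A\le(2n\chi)^{m+2}\,t\,\ln\bigl(\omega\tau(q)\bigr).$$

*Proof.* Take $t=1$, and put $x=x(1)$, $K=2n\chi$ and $\Lambda=\|x-x^*\|_A/(n\chi)$. We may assume that $\Lambda>K^{m+1}\ln\omega$. Let $y$ be the circuit of Lemma 9.

One of the $m+1$ disjoint intervals $[\Lambda K^{-k-1},\Lambda K^{-k})$, $0\le k\le m$, contains no entry of $W(x)$. Write it as $[L,KL)$. Then $L>\ln\omega>1$ and $\Lambda K^{-m}\le KL\le\Lambda$. By Lemma 6, the rows with $W_r(x)<L$ form a selection $E$.

Apply Lemma 4 with $w_r=W_r(x)$, and put $x'=x+z$. Since $\|z\|_A\le KL/2$, the slacks outside $E$ remain positive. Thus $H_i(x')=0$ if $|E_i|\ge2$. An isolated row keeps its slack, and it satisfies $V_r(x)\ge KL$. So (7) gives

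$$\|H(x')\|_\infty\le2\bar me^{-KL}.$$

On the other hand, $V_r(x')\ge\Lambda/2$ whenever $y_r>0$. Since $y^Tq>0$, each solution has $W_r>0$, and hence $V_r=0$, for at least one such $r$. Therefore $\operatorname{dist}(x',T)\ge\Lambda/2\ge1$.

The definition of $\tau$ now gives $KL\le\ln(2\bar m\tau)$. Hence $\Lambda\le K^m\ln(2\bar m\tau)$, which implies the assertion. □

For the lower bounds we need instances in which $\tau$ can be controlled.

**Lemma 10.** *Assume (A1). There is a constant $C$, depending only on $N$, with the following property. If $|y^Tq|\ge\eta>0$ for every circuit $y$, then $\tau(q)\le C(1+\|q\|_\infty/\eta)$.*

*Proof.* Let $h=\|H(x)\|_\infty$. The $R_0$ property and homogeneity give $\|x\|_A\le C_0(h+\|q\|_\infty)$ for all $x$, including the solutions. Hence $\operatorname{dist}(x,T)\le C_0(h+2\|q\|_\infty)$, which settles the case $h\ge\eta$.

Let $h<\eta$. Put $w_{ij}=W_{ij}(x)-H_i(x)\ge0$, and choose $\sigma$ on which $w$ vanishes. For every circuit, $|y^Tw-y^Tq|\le h$, so $y^Tw$ is nonzero and has the sign of $y^Tq$. Hence no circuit is supported in $\sigma$, and there is a unique $\bar x$ with $W(\bar x)=0$ on $\sigma$.

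For $r\notin\sigma$, take the circuit supported in $\sigma\cup\{r\}$ with $y_r>0$. Then $y_rW_r(\bar x)=y^Tq$ has the sign of $y^Tw=y_rw_r\ge0$. Thus $\bar x\in T$, and $\|x-\bar x\|_A\le n\chi h$ by (5). □

**Lemma 11.** *Assume (A1), and suppose that $N$ is not a vertical block $P$-matrix. Then there are a constant $C$ and vectors $q(R)$ such that, for all large real $R$,*

$$\theta(q(R))\ge R-C,\qquad \tau(q(R))\le CRe^R.$$

*If $N$ is not row sufficient, the second bound can be replaced by $\tau(q(R))\le CR$.*

*Proof.* For the first assertion let $E=\sigma$, where $A_\sigma$ is singular. For the second take $E$ from Lemma 5. Put $\xi_r=0$ on $E$ and $\xi_r=1$ elsewhere. For a vector $b\in\Re^m$ to be chosen, define

$$q_{ij}(R)=b_{ij}+R\xi_{ij}+\ln\sum_l\exp(-b_{il}-R\xi_{il}).$$

Then $x(1)=0$, and

$$q(R)=R\xi+\phi(b)+O(e^{-R}),\qquad \phi_{ij}(b)=b_{ij}+\ln\sum_{r\in E_i}e^{-b_r}.$$

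For a circuit $y$,

$$\frac{\partial\,y^T\phi}{\partial b_{ij}}=y_{ij}-\pi_{ij}(b)\sum_ly_{il},$$

where $\pi_{ij}=e^{-b_{ij}}/\sum_{r\in E_i}e^{-b_r}$ on $E$ and $\pi_{ij}=0$ elsewhere. The function $\pi_{ij}$ is nonconstant for a row of $E$ that is not isolated. Hence $y^T\phi$ vanishes identically only if $y$ is supported on isolated rows.

For the selection of Lemma 5 there is no such circuit. For $E=\sigma$, such a circuit satisfies

$$y^Tq(R)=e^{-R}f_y(b)+O(e^{-2R}),\qquad f_y(b)=\sum_iy_{i\sigma_i}\sum_{l\ne\sigma_i}e^{b_{i\sigma_i}-b_{il}},$$

and $f_y$ is not identically zero.

Each circuit thus has an associated nonzero analytic function, either $y^T\phi$ or $f_y$. Fix $b$ at which none of these finitely many functions vanishes. Then there is $c>0$ such that, for large $R$, all circuits satisfy $|y^Tq(R)|\ge ce^{-R}$ in the first case and $|y^Tq(R)|\ge c$ in the second. Since $\|q(R)\|_\infty=O(R)$, Lemma 10 gives the bounds on $\tau$.

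Finally, let $\bar x\in T$, and choose $\sigma'$ on which $W(\bar x)$ vanishes. No circuit is supported in $\sigma'$, because it would satisfy $y^Tq(R)=0$. So $A_{\sigma'}$ is nonsingular, and $\sigma'$ contains a row $r\notin E$. Therefore

$$\|\bar x-x(1)\|_A\ge|a_r\bar x|=q_r(R)\ge R-C.\qquad\square$$

We can now prove the main result.

**Theorem 5.** *Let $N$ be a vertical block $P_0$-matrix of type $R_0$. Then, for all large $s$:*

1. *$\Theta(s)\asymp1$ if $N$ is a vertical block $P$-matrix;*
2. *$\Theta(s)\asymp\ln s$ if $N$ is row sufficient but not a vertical block $P$-matrix;*
3. *$\Theta(s)\asymp s$ if $N$ is not row sufficient.*

*Proof.* In case 1, $\gamma(q)=\infty$ by Lemma 1. Hence $0<\theta(q)\le n\chi\ln\omega$ by Lemma 6 and Theorem 2.

In case 2, Theorem 4 gives the upper bound, and Lemma 11 with $R=\frac12\ln s$ gives the lower bound.

In case 3, the upper bound is (3), which also follows directly from Lemma 6. Lemma 11 with $R=s/C$ gives the lower bound. □

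Theorem 5 concerns the worst constant vector. For sufficient matrices the logarithmic law holds for every constant vector.

**Theorem 6.** *Let $N$ be sufficient and of type $R_0$. Then for every $q$,*

$$\tau(q)\le8n^2\chi^2\bigl(2\theta(q)+\ln(2\omega)\bigr)e^{\theta(q)}. \tag{11}$$

*Consequently $1+\theta(q)\asymp1+\ln\tau(q)$, uniformly in $q$.*

*Proof.* Write $\theta=\theta(q)$ and $\Lambda=4\theta+2\ln(2\omega)$. Let $x'\notin T$. Scale $x'$ and $q$ so that $\operatorname{dist}(x',T)=2n\chi\Lambda$. To obtain (11), it suffices to show that

$$h:=\|H(x')\|_\infty\ge\frac{e^{-\theta}}{2n\chi}.$$

Suppose not. Then in particular $h<\Lambda/2$.

Let $x=x(1)$, and choose $\bar x\in T$ with $\|x-\bar x\|_A\le\theta$. In a conformal decomposition of $x'-\bar x$, call a term $g$ *long* if $\|g\|_A>\chi\Lambda$. For such a term, the nonzero entries of $Ag$ exceed $\Lambda$ in modulus. If $A^ig>0$ or $A^ig<0$, then $|H_i(x')|\ge\Lambda>h$. So $g$ is neutral, and by Lemma 3 it is paired with a transversal circuit $y$.

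For $y_r>0$ we have $V_r(x')\ge\Lambda$, and hence $W_r(x')\le h$. All slacks at $x'$ are at least $-h$. Thus

$$y^Tq\le h. \tag{12}$$

For $y_r<0$ we have $V_r(\bar x)\ge\Lambda-h\ge\Lambda/2$. Hence $W_r(\bar x)=0$ and $V_r(x)\ge\theta+\ln(2\omega)$. By (7), $W_r(x)\le e^{-\theta}/(2n\chi)$ for these rows.

Suppose that $W_r(\bar x)>0$ for some $r$ with $y_r>0$. Then $V_r(\bar x)=0$, so $V_r(x)\le\theta$, and $W_r(x)\ge e^{-\theta}$ by (7). This gives

$$y^Tq=y^TW(x)\ge\frac{e^{-\theta}}{n\chi}-\frac{e^{-\theta}}{2n\chi}>h,$$

contrary to (12). Therefore $y^Tq=y^TW(\bar x)=0$. By Lemma 3(iii), $\bar x+\varepsilon g\in T$ for small $\varepsilon>0$.

Now shorten each long term by $\chi\Lambda$ and add the results:

$$G=\sum_{g\text{ long}}\Bigl(1-\frac{\chi\Lambda}{\|g\|_A}\Bigr)g.$$

By convexity, $\bar x+\varepsilon G\in T$ for all small $\varepsilon>0$. So each block has a slack that vanishes at $\bar x+\varepsilon G$ for every real $\varepsilon$.

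If $a_rG\ge0$, then $W_r(\bar x+G)\ge0$. If $a_rG<0$, then $a_rg<0$ for some long $g$, and shortening $g$ changes this entry by at least $\Lambda$. By conformity, $W_r(\bar x+G)\ge W_r(x')+\Lambda>0$.

Hence $\bar x+G\in T$. But $\|x'-\bar x-G\|_A\le n\chi\Lambda<\operatorname{dist}(x',T)$, a contradiction. This proves (11). The last assertion follows from (11) and Theorem 4. □

## 6. Examples

In all examples $W_{i0}=x_i$. When all $m_i=1$, the *central path* is defined by $x_iW_{i1}=t^2$ and $W>0$.

**Example 1.** Let $0<\epsilon<1$ and

$$W_{11}=x_1+x_2-1+\epsilon,\qquad W_{21}=x_1+x_2-1.$$

The matrix is positive semidefinite and of type $R_0$, and $T=\{(0,1)\}$. The point $(1,0)$ shows that $\tau\ge1/\epsilon$. Here $\chi=1$ and $\gamma=\epsilon/2$, so (10) reads

$$\|x(t)-x^*\|_A\le2t\ln\bigl(8\max\{1,t/\epsilon\}\bigr).$$

For $\epsilon=10^{-12}$ and $t=10^{-6}$, the error is below $3.2\times10^{-5}$. The central path at the same $t$ satisfies $1/x_1=1+1/x_2$ and $x_2>1/2$, so its error exceeds $1/3$.

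**Example 2.** In Example 1, repeat a row by adding $W_{12}=W_{11}$. This changes none of $H$, $T$ and $\tau$, and the representative submatrices remain positive semidefinite. However, the block matrix is no longer row sufficient. At $t=\epsilon/\ln2$, system (2) gives $x_1=x_2>1/2$. Hence $\theta\ge(\ln2)/(2\epsilon)$.

**Example 3.** Let $W_{11}=W_{21}=x_1+x_2-1$ and $W_{12}=2x_1+x_2-3/2$. All $\det A_\sigma$ are positive, except for one that is zero. By Lemma 1, unisigned dependences are transversal, and neutral vectors are multiples of $(1,-1)$. It follows that $N$ is sufficient. The solution set is the segment $x_1+x_2=1$, $1/2\le x_1\le1$, and Theorem 3 gives $x^*=(3/4,1/4)$.

**Example 4.** Let $W_{11}=1$, $W_{21}=1+x_1$ and $W_{31}=x_1-x_2$. The matrix is strictly lower triangular, hence a $P_0$-matrix, and $T=\{(0,0,x_3):x_3\ge0\}$. On the central path, $x_3=1+t^{-2}\to\infty$. On the smoothing path, in the notation of Theorem 1,

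$$p_1=1-u,\qquad p_2=1-u+u^2,\qquad p_3=u^2/p_2.$$

Thus $x(t)\to(0,0,2)$.

## 7. Concluding remarks

Among vertical block $P_0$-matrices of type $R_0$, the smoothing path characterizes three classes. The ratio $\theta$ is bounded exactly for $P$-matrices. It is at most logarithmic in the error bound constant exactly for row sufficient matrices. The limit is always maximally complementary exactly for sufficient matrices.

Our estimates concern the exact path. They are not iteration bounds, and they are not asserted for all points in the neighborhoods used in [15]. We have not tried to optimize the constant in Theorem 4, which is exponential in $m$. For matrices that are not row sufficient, the limit in Theorem 1 remains to be identified. It would also be of interest to know which of these results survive for the nonlinear problems considered in [14].

## References

1. Chen, C., Mangasarian, O.L. (1995): Smoothing methods for convex inequalities and linear complementarity problems. Math. Program. **71**, 51–69
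2. Cominetti, R., San Martín, J. (1994): Asymptotic analysis of the exponential penalty trajectory in linear programming. Math. Program. **67**, 169–187
3. Cottle, R.W., Dantzig, G.B. (1970): A generalization of the linear complementarity problem. J. Comb. Theory **8**, 79–90
4. Cottle, R.W., Pang, J.S., Venkateswaran, V. (1989): Sufficient matrices and the linear complementarity problem. Linear Algebra Appl. **114/115**, 231–249
5. Dadush, D., Huiberts, S., Natura, B., Végh, L.A. (2024): A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix. Math. Program. **204**, 135–206
6. E.-Nagy, M., Végh, L.A. (2026): Handicap reduction for linear complementarity problems. arXiv:2605.10701
7. Fang, S.C., Han, J., Huang, Z.H., Birbil, Ş.İ. (2005): On the finite termination of an entropy function based non-interior continuation method for vertical linear complementarity problems. J. Glob. Optim. **33**, 369–391
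8. Fukuda, K., Terlaky, T. (1992): Linear complementarity and oriented matroids. J. Oper. Res. Soc. Japan **35**, 45–61
9. Gowda, M.S., Tawhid, M.A. (1999): Existence and limiting behavior of trajectories associated with $P_0$-equations. Comput. Optim. Appl. **12**, 229–251
10. Kera, H., Yamauchi, T., Nagarajan, S.G. (2026): Rethinking least-core computation in contextual-distractor games. arXiv:2610.06087
11. Kohlberg, E. (1971): On the nucleolus of a characteristic function game. SIAM J. Appl. Math. **20**, 62–66
12. Miller, C. (1994): Expansions of the real field with power functions. Ann. Pure Appl. Logic **68**, 79–94
13. Mohan, S.R., Neogy, S.K., Sridhar, R. (1996): The generalized linear complementarity problem revisited. Math. Program. **74**, 197–218
14. Peng, J.M. (1998): A smoothing function and its applications. In: Fukushima, M., Qi, L., eds., Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods. Kluwer
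15. Peng, J.M., Lin, Z. (1999): A non-interior continuation method for generalized linear complementarity problems. Math. Program. **86**, 533–563
16. Qi, H.D., Liao, L.Z. (1999): A smoothing Newton method for extended vertical linear complementarity problems. SIAM J. Matrix Anal. Appl. **21**, 45–66
17. Rockafellar, R.T. (1969): The elementary vectors of a subspace of $R^N$. In: Bose, R.C., Dowling, T.A., eds., Combinatorial Mathematics and Its Applications, pp. 104–127. University of North Carolina Press
18. Schmeidler, D. (1969): The nucleolus of a characteristic function game. SIAM J. Appl. Math. **17**, 1163–1170
19. Stoer, J., Wechs, M. (1998): Infeasible-interior-point paths for sufficient linear complementarity problems and their analyticity. Math. Program. **83**, 407–423
20. Sturmfels, B., Telen, S., Vialard, F.X., von Renesse, M. (2022): Toric geometry of entropic regularization. arXiv:2202.01571
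21. Weed, J. (2018): An explicit analysis of the entropic penalty in linear programming. arXiv:1806.01879
22. Wu, S., Wang, H. (2022): New error bounds for the extended vertical LCP. arXiv:2202.13036
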